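# A Short Proof of Local Robustness of Nonlinear Predictor Feedback under Time- and State-Dependent Delay Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bekiaris-Liberis and Krstic proved that a constant-delay predictor feedback remains locally asymptotically stabilizing when the delay has an unknown time- and state-dependent perturbation. The perturbation and its first derivatives must be small near the origin, the plant must be $C^2$, and the nominal feedback must be a $C^3$ local exponential stabilizer, with all bounds uniform in time. We give a short proof of this theorem, in the same norm, that uses neither a backstepping transformation nor a Lyapunov functional. The predictor state solves the delay-free closed-loop equation up to a small error, and Gronwall's inequality shows that its recent maximum is halved in a fixed time. The forward-completeness assumption of the original theorem is not needed. The same argument gives local exponential stability, in the supremum norm, for measurable time-varying perturbations that are at most half the nominal delay and have a small moving average.

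## 1. Introduction

A controller that acts through a network faces a delay that changes with the traffic and, in some applications, with the state of the plant. Predictor feedback removes the effect of a known constant delay in linear [2] and nonlinear [10] systems. Since the designer usually has only a nominal value of the delay, it matters whether stability survives fluctuations around this value.

For nonlinear plants, this was settled locally by Bekiaris-Liberis and Krstic [3, Theorem 1]. They represent the actual and the estimated actuator states by transport equations, apply a backstepping transformation, differentiate the target system twice in space, and construct a Lyapunov functional with seven terms. The argument takes eleven lemmas and five appendices. Transport equations and transformations of the actuator state are also the tools of later nonlinear results on unknown constant delays [4], plants with state delay [5] and stochastic delays [9].

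For linear plants a more direct route is known. Karafyllis and Krstic [7] write a closed delay equation for the predictor state and apply a small-gain argument to it. They obtain exponential stability in the supremum norm for small perturbations of any rate. Lhachemi, Prieur and Shorten [11] study the same equation with matrix inequalities. These results cover neither nonlinear plants nor the norm of [3], which contains two derivatives of the input, and we know of no earlier proof of [3, Theorem 1] along these lines.

We give such a proof in three lemmas (Section 2). The first derives a differential equation for the predictor state, the second shows that its solutions decay, and the third differentiates the equation once to bound the derivatives of the input. The first two lemmas also handle time-varying perturbations of unrestricted rate (Section 3). We illustrate both results on a plant that is not forward complete (Section 4).

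The plan of working with the predictor state is that of [7], which is the closest earlier argument. The identity in Lemma 1 is a form of Alekseev's variation of constants formula [1] and corresponds to a boundary value of [3, Lemma 11]. Estimating a difference of delayed values through the derivative is a familiar step in Razumikhin-type arguments [14]. Contraction over a time window is the basis of the trajectory-based method of [12], which is applied to delays with a small average in [13]. We invoke none of these results. Only textbook facts about ordinary differential equations are used.

*Notation:* Classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [8]. We write $|\cdot|$ for the Euclidean norm and the norms it induces, and $\|g\|_I=\sup_I|g|$. Suprema and integrals are taken over the part of an interval on which the function is defined. Variables used as subscripts denote partial derivatives. Relations that involve derivatives of signals hold almost everywhere. Results of [3] and [7] are numbered as in their arXiv versions.

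## 2. Robustness under perturbations that depend on time and on the state

The plant is

$$\dot X(t)=f\big(X(t),U(\phi(t))\big),\qquad \phi(t)=t-D-\delta(t,X(t)),\tag{1}$$

where $f\in C^2(\mathbb R^n\times\mathbb R;\mathbb R^n)$, $f(0,0)=0$, $D>0$ is the nominal delay ($\hat D$ in [3]), and $\delta$ is an unknown differentiable function. Let $\psi(\theta,s,\xi)$ be the value at time $\theta$ of the solution of $y'(\theta)=f(y(\theta),U(\theta))$, $y(s)=\xi$. For $t\ge t_0$ the predictor feedback is

$$U(t)=\kappa(t+D,P(t)),\qquad P(t)=\psi(t,t-D,X(t)).\tag{2}$$

This is the control law of [3]. The observer there only stores the values of $U$ on $[t-D,t]$, so it needs no separate notation.

**Assumption 1.** The function $\kappa\in C^3([t_0,\infty)\times\mathbb R^n;\mathbb R)$ satisfies $\kappa(t,0)=0$. Its partial derivatives of orders zero to three are bounded on $[t_0,\infty)\times B$ for every ball $B$. There exist $r^*,\lambda^*>0$ and $b\ge1$ such that the solutions of $\dot Y=f(Y,\kappa(t,Y))$ satisfy

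$$|Y(t)|\le b|Y(s)|e^{-\lambda^*(t-s)}\quad\text{whenever } t\ge s\ge t_0 \text{ and } |Y(s)|\le r^*.\tag{3}$$

This is Assumption 2 of [3], with the uniformity in the initial time written out. That uniformity is part of the usual definition of exponential stability, and it is used in [3, Lemma 14] through the converse theorem [8, Theorem 4.14]. We do not impose Assumption 1 of [3], which is strong forward completeness.

As in [3], given $\alpha^*\in\mathcal K_\infty$, the state is measured by

$$\Pi(t)=|X(t)|+\int_{t-D}^t\alpha^*(|U(\theta)|)\,d\theta+\int_{t-D-\max\{0,\delta(t,X(t))\}}^t\dot U(\theta)^2d\theta+\int_{t-D}^t\ddot U(\theta)^2d\theta.\tag{4}$$

An initial condition consists of $X(t_0)$ and an input history on

$$I_0=\big[t_0-D-\max\{0,\delta(t_0,X(t_0))\},\,t_0\big)$$

that is of class $H^1$ on $I_0$ and of class $H^2$ on $[t_0-D,t_0)$. For $t\ge t_0$, a solution has $X$ locally absolutely continuous and $U$ continuous. We do not require the history to join the feedback smoothly, so $U$ may jump at $t_0$. The derivatives in (4) are taken almost everywhere. They agree with the weak derivatives whenever the latter are square integrable.

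**Theorem 1.** *Under Assumption 1 there exist positive constants $c_1$, $K$, $\lambda$ with the following property. For any $\hat\mu,\alpha^*\in\mathcal K_\infty$ there exists $c^{**}>0$ such that, if*

$$|\delta(t,\xi)|+|\delta_t(t,\xi)|+|\nabla\delta(t,\xi)|\le c_1+\hat\mu(|\xi|)\quad\text{on }[t_0,\infty)\times\mathbb R^n\tag{5}$$

*and $\Pi(t_0)<c^{**}$, then the system (1), (2) has a solution, and every solution extends to $[t_0,\infty)$ and satisfies*

$$\Pi(t)\le E(t)+D\alpha^*(E(t))+E(t)^2,\qquad E(t)=K\gamma(\Pi(t_0))\,e^{-\lambda(t-t_0)},\tag{6}$$

*where*

$$\gamma(s)=s+(\alpha^*)^{-1}(s/D)+\sqrt{2Ds}.\tag{7}$$

The bound in (6) is a class $\mathcal{KL}$ function $\beta(\Pi(t_0),t-t_0)$. Hence Theorem 1 contains [3, Theorem 1], with $\zeta(s,R)=s$ and any $c\in(0,1)$ in the notation used there. That theorem asserts the estimate for some pair $\hat\mu,\alpha^*$, whereas here the pair is arbitrary.

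Since the statement is local, we first truncate the data away from the origin.

- Multiply $\kappa$ by a smooth, compactly supported function of $\xi$ that equals one for $|\xi|\le br^*$.
- Multiply $f$ by a smooth, compactly supported function that equals one on a ball about the origin containing all points $(\xi,\kappa(t,\xi))$ with $|\xi|\le br^*$, $t\ge t_0$.
- Replace the argument $\xi$ of $\delta$ by its nearest point in the ball $\{\xi:\hat\mu(|\xi|)\le c_1\}$.

Until the proof of Theorem 1 we work with the truncated system and keep the same symbols. The letter $C$ denotes a positive constant that may change from line to line. It depends only on $f$, $\kappa$, $D$ and the constants in (3), and never on $c_1$, $\delta$, $\hat\mu$, $\alpha^*$ or the solution.

The truncation does not affect the trajectories in (3). The derivatives of $f$ of orders zero to two, and those of $\kappa$ of orders zero to three, are now globally bounded. Since $f(0,0)=0$ and $\kappa(t,0)\equiv0$,

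$$|f(\xi,\omega)|\le C(|\xi|+|\omega|),\qquad |\kappa(t,\xi)|+|\kappa_t(t,\xi)|+|\kappa_{tt}(t,\xi)|\le C|\xi|.\tag{8}$$

By (5), the truncated $\delta$ is bounded by $2c_1$ and is $2c_1$-Lipschitz in each argument. We require $4c_1\le\min\{D,\,(1+\sup|f|)^{-1}\}$. Then $\phi$ is Lipschitz along any solution, and

$$|\delta(t,X(t))|\le2c_1\le\tfrac12D,\qquad \tfrac12\le\dot\phi(t)\le\tfrac32.\tag{9}$$

In particular, the plant never reads $U$ to the left of $I_0$. The method of steps shows that the truncated system has solutions and that they all extend to $[t_0,\infty)$ (Appendix A). Finally, (8) and Gronwall's inequality, in forward or backward time, give

$$|\psi(\theta,s,\xi)|\le C\big(|\xi|+\|U\|_{[t-D,t)}\big)\quad\text{for }\theta,s\in[t-D,t].\tag{10}$$

We start with the equation of the predictor state.

**Lemma 1.** *The function $P$ is $C$-Lipschitz on $[t_0,\infty)$ and satisfies*

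$$\begin{aligned}\dot P(t)&=f(P(t),U(t))+\Phi(t)\tilde f(t),\\ \tilde f(t)&=f\big(X(t),U(\phi(t))\big)-f\big(X(t),U(t-D)\big),\end{aligned}\tag{11}$$

*where $\Phi$ is a Lipschitz matrix function with $|\Phi|+|\dot\Phi|\le C$.*

**Proof.** We use the classical theorem on dependence on initial data [6, Chapter V, Theorem 3.1]. If $g(\theta,y)$ and $g_y(\theta,y)$ are continuous, then the flow $\psi$ of $y'=g(\theta,y)$ is $C^1$ in $(\theta,s,\xi)$, the matrix $Z=\psi_\xi$ solves $Z'=g_y(\theta,\psi)Z$ with $Z(s)=I$, and $\psi_s=-\psi_\xi\, g(s,\xi)$. For $g(\theta,y)=f(y,U(\theta))$ this applies on each side of $t_0$. Composing the two flows at $t_0$ gives the same conclusions whenever $\theta,s\ne t_0$.

For $|\theta-s|\le2D$, Gronwall's inequality gives $|Z|\le C$. On the set $|Z|\le C$, the right-hand side $(f(y,U),\,f_X(y,U)Z)$ of the equation for $(\psi,\psi_\xi)$ is bounded and Lipschitz in $(y,Z)$, uniformly in $U$. By Gronwall's inequality again, $(\psi,\psi_\xi)$ is $C$-Lipschitz in $(\theta,s,\xi)$. Since $|\dot X|\le\sup|f|$, both $P$ and

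$$\Phi(t)=\psi_\xi(t,t-D,X(t))$$

are $C$-Lipschitz. The chain rule gives $\dot P=\psi_\theta+\psi_s+\psi_\xi\dot X$, which is (11). ∎

Because $U(t)=\kappa(t+D,P(t))$, relation (11) is the delay-free closed-loop equation with the error term $\Phi\tilde f$. For a linear plant $\dot X=AX+BU$ one has $\Phi=e^{AD}$, and under linear feedback (11) reduces to [7, (3.18)]. The next lemma shows that the error does not destroy the decay.

**Lemma 2.** *Let $m=|X(t_0)|+\|U\|_{I_0}$. There exist positive constants $c_1$, $m^*$, $\lambda$ and $C_1\ge1$, depending on the same data as $C$, such that if $m\le m^*$, then for $t\ge t_0$*

$$|X(t)|+\|U\|_{[t-2D,t]}+|P(t)|+|\dot P(t)|+|\dot U(t)|\le C_1me^{-\lambda(t-t_0)}.\tag{12}$$

**Proof.** Put $z(t)=|P(t)|$ for $t\ge t_0$ and $z(t)=m$ for $t<t_0$, and define

$$M(t)=\|z\|_{[t-4D,t]}.$$

By (8), $|U|\le Cz$. By (10), $M(t_0)\le Cm$. Since $X(t)=\psi(t-D,t,P(t))$, relation (10) also gives $|X(t)|\le CM(t)$. On $[t_0,\infty)$ the input is Lipschitz, with

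$$\dot U=\kappa_t+\kappa_\xi\dot P,\tag{13}$$

where the derivatives of $\kappa$ are evaluated at $(t+D,P(t))$. Since $|\tilde f(t)|\le C|U(\phi(t))-U(t-D)|$, relations (8), (11) and (13) give

$$|\dot P(t)|+|\dot U(t)|\le C\|z\|_{[t-2D,t]},\qquad t\ge t_0.\tag{14}$$

It is therefore enough to prove that $M(t)\le Cme^{-\lambda(t-t_0)}$.

We draw two consequences from (14). First, integration gives $M(t)\le M(s)+C\int_s^tM(\theta)\,d\theta$, and hence

$$M(t)\le e^{C(t-s)}M(s),\qquad t\ge s\ge t_0.\tag{15}$$

Second, let $s_0=t_0+2D$. For $t\ge s_0$, the instants $\phi(t)$ and $t-D$ lie in $[t-2D,t]\subset[t_0,\infty)$, where $|\dot U|\le CM(t)$. Thus

$$|\tilde f(t)|\le C\,|\delta(t,X(t))|\,M(t),\qquad t\ge s_0.\tag{16}$$

Now fix $T=4D+\ln(4b)/\lambda^*$, and take any $s\ge s_0$ with $M(s)\le r^*$. Let $Y$ solve $\dot Y=f(Y,\kappa(t,Y))$ with $Y(s+D)=P(s)$. By (3) and the choice of $T$,

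$$|Y(t+D)|\le\tfrac14M(s)\quad\text{for }t\in[s+T-4D,\,s+T].$$

The functions $P(t)$ and $Y(t+D)$ agree at $t=s$, and they solve the same globally Lipschitz equation except for the term $\Phi\tilde f$. Gronwall's inequality gives

$$|P(t)-Y(t+D)|\le C\int_s^{s+T}|\tilde f(\theta)|\,d\theta\quad\text{for }t\in[s,s+T].$$

Combining the last two estimates with (15) and (16), we obtain

$$M(s+T)\le\Big(\tfrac14+C_0\int_s^{s+T}|\delta(\theta,X(\theta))|\,d\theta\Big)M(s),\tag{17}$$

where $C_0$ depends on the same data as $C$.

Decrease $c_1$ so that $8C_0Tc_1\le1$. Then (9) and (17) give $M(s+T)\le\frac12M(s)$. By (15), $M(s_0)\le Cm$, and we choose $m^*$ so that this bound is at most $r^*$. By induction, $M(s_0+kT)\le2^{-k}M(s_0)$ for all integers $k\ge0$. Applying (15) at the remaining times proves the claim with $\lambda=(\ln2)/T$. ∎

It remains to estimate the two derivative terms of $\Pi$.

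**Lemma 3.** *Under the conditions of Lemma 2, define*

$$q(t)=Ne^{-\lambda(t-t_0)},\qquad N=\Big(m^2+\int_{I_0}\dot U(\theta)^2d\theta+\int_{t_0-D}^{t_0}\ddot U(\theta)^2d\theta\Big)^{1/2}.$$

*Then for all $t\ge t_0$*

$$\int_{t-3D}^t\dot U(\theta)^2d\theta+\int_{t-D}^t\ddot U(\theta)^2d\theta\le Cq(t)^2.\tag{18}$$

**Proof.** The parts of the two integrals to the left of $t_0$ add up to at most $N^2$, and they vanish for $t\ge t_0+3D$. They are therefore bounded by $Cq(t)^2$. Together with (12), this proves the bound on the first integral.

By (9), $\phi$ is increasing and bi-Lipschitz. Hence $\tilde f$ is locally absolutely continuous, apart from possible jumps at the instants at which $\phi(t)=t_0$ or $t-D=t_0$. Differentiating (11) and (13) gives

$$\begin{aligned}\ddot P&=f_X(P,U)\dot P+f_U(P,U)\dot U+\dot\Phi\tilde f+\Phi\dot{\tilde f},\\ \ddot U&=\kappa_{tt}+2\kappa_{t\xi}\dot P+\dot P^T\kappa_{\xi\xi}\dot P+\kappa_\xi\ddot P.\end{aligned}$$

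Since $\dot\phi\le\frac32$, the definition of $\tilde f$ yields

$$|\dot{\tilde f}(\theta)|\le C\big(|\dot X(\theta)|+|\dot U(\phi(\theta))|+|\dot U(\theta-D)|\big).$$

By (8) and (12), each of $|\dot X|$, $|\tilde f|$, $|\kappa_{tt}|$, $|\dot P|$ and $|\dot U|$ is at most $Cq$ on $[t_0,\infty)$. By Lemma 1, $|\dot P|+|\Phi|+|\dot\Phi|\le C$. Consequently,

$$|\ddot U(\theta)|\le C\big(q(\theta)+|\dot U(\phi(\theta))|+|\dot U(\theta-D)|\big),\qquad\theta\ge t_0.$$

We square this inequality and integrate over $J=[\max\{t_0,t-D\},t]$. For $\theta\in J$, both $\phi(\theta)$ and $\theta-D$ lie in $[t-3D,t]$. Changing variables and using $\dot\phi\ge\frac12$, we get

$$\int_J\ddot U(\theta)^2d\theta\le Cq(t)^2+C\int_{t-3D}^t\dot U(\theta)^2d\theta\le Cq(t)^2.\qquad∎$$

*Proof of Theorem 1:* Take $c_1$, $m^*$, $\lambda$ and $C_1$ from Lemma 2. By (10), the whole predicted path $\psi(\cdot,t-D,X(t))$ is small when $X(t)$ and the past input are small. Hence there exists $\rho\in(0,\hat\mu^{-1}(c_1)]$ such that the original and the truncated equations (1), (2) coincide at time $t$ whenever $|X(t)|\le\rho$ and $|U|\le\rho$ before $t$. Define $c^{**}$ by

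$$\gamma(c^{**})=\min\{m^*,\ \rho/(2C_1)\},$$

and let $\Pi(t_0)<c^{**}$.

We first bound the initial data. Since $|X(t_0)|\le\rho$, the interval $I_0$ is the same for both systems and has length at most $2D$. By (4), $|U|\le(\alpha^*)^{-1}(\Pi(t_0)/D)$ at some point of $I_0$. By the Cauchy–Schwarz inequality, $U$ varies by at most $\sqrt{2D\Pi(t_0)}$ on $I_0$. Therefore

$$m\le\gamma(\Pi(t_0)),\qquad N^2\le m^2+\Pi(t_0)\le C\gamma(\Pi(t_0))^2.\tag{19}$$

Next we remove the truncation. By (12) and (19), every solution of the truncated system satisfies $|X|,|U|\le\rho/2$, so it solves the original system. Conversely, suppose that a solution of the original system has a first time $\tau\ge t_0$ at which $\max\{|X|,|U|\}\ge\rho$. On $[t_0,\tau]$ it solves the truncated system, so it obeys the bound $\rho/2$ at $\tau$, which is a contradiction. The two systems thus have the same solutions.

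Finally, (4), (9), (12) and (18) give

$$\Pi(t)\le C_1q(t)+D\alpha^*(C_1q(t))+Cq(t)^2.$$

With (19), this yields (6) for a sufficiently large $K$. ∎

## 3. Robustness under time-varying perturbations of unrestricted rate

The rate of the perturbation played no part in the estimates of Lemmas 1 and 2. If the derivatives of the input are left out of the norm, these lemmas give a local, nonlinear counterpart of the stability estimate in [7].

**Theorem 2.** *Under Assumption 1 there exist positive constants $T$, $\varepsilon$, $m^{**}$, $K$, $\lambda$ with the following property. Let $\delta$ be a measurable function of $t$ alone such that*

$$|\delta(t)|\le\tfrac12D,\qquad\int_t^{t+T}|\delta(\theta)|\,d\theta\le\varepsilon\qquad\text{for all }t\ge t_0.$$

*Let the input history be uniformly continuous on $I_0=[t_0-2D,t_0)$, with $m=|X(t_0)|+\|U\|_{I_0}\le m^{**}$. Then the system (1), (2) has a solution, and every solution extends to $[t_0,\infty)$ and satisfies*

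$$|X(t)|+\|U\|_{[t-2D,t]}\le Kme^{-\lambda(t-t_0)}.$$

**Proof.** Truncate only $f$ and $\kappa$. Solutions exist and extend by Appendix A. The proofs of Lemmas 1 and 2 use the perturbation only through the bound $|\delta|\le D/2$ and the integral in (17). Hence (12) holds with the same $T$ and with $\varepsilon=1/(4C_0)$. The truncation is removed as in the proof of Theorem 1, where $\rho$ is now determined by $f$, $\kappa$ and their truncations alone. We take $m^{**}=\min\{m^*,\rho/(2C_1)\}$ and $K=C_1$. ∎

## 4. Example

Let $n=1$, $f(X,U)=X^2+U$ and $\kappa(X)=-X^2-X$. The uncontrolled plant has solutions that escape in finite time, so it does not meet the hypotheses of [3]. Assumption 1 holds because the delay-free closed loop is $\dot Y=-Y$.

The perturbation $\delta(t,X)=a\sin^2t+kX^2$, with $k>0$, satisfies (5) with $\hat\mu(s)=k(s^2+2s)$ whenever $2|a|\le c_1$. Theorem 1 then gives local asymptotic stability for every $k$. The value of $k$ affects $c^{**}$, but not $c_1$, $K$ or $\lambda$.

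Theorem 2 covers short bursts of congestion. For instance, $\delta$ may be $T$-periodic, equal to $D/2$ on one interval of length at most $\min\{T,2\varepsilon/D\}$ in each period, and zero elsewhere.

## 5. Conclusions

Local robustness of nonlinear predictor feedback follows from one equation for the predictor state and a comparison with the delay-free loop over a fixed horizon. The decay comes from the small magnitude of the perturbation. The bound on its rate serves only to make the delayed time increasing and bi-Lipschitz. This keeps the plant within the prescribed history, allows solutions to be constructed across a jump of the input, and controls $\ddot U$.

The constants obtained from Gronwall's inequality are likely to be conservative. Unlike [3], the argument does not produce a Lyapunov functional, which may be wanted for redesign. We have not considered the separate global results of [3] for linear plants.

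## Appendix A. Existence of solutions of the truncated system

A solution on a bounded interval $[t_0,\tau)$ extends to $\tau$, because $X$ and $P$ are Lipschitz (the proof of Lemma 1 applies on any interval of existence). So let a solution be given on $[t_0,\tau]$. The case $\tau=t_0$ is allowed, with $U(t_0)$ given by (2).

We first extend $X$. Choose a continuous $V:\mathbb R\to\mathbb R$ that agrees with $U$ on $[t_0,\tau]$ if $\phi(\tau)\ge t_0$, and on $I_0$ otherwise. The equation

$$\dot X=f\big(X,V(t-D-\delta(t,X))\big)$$

has a bounded continuous right-hand side, so Peano's theorem gives a solution on $[\tau,\tau+D/2]$ starting from $X(\tau)$. Along it (9) holds, so $\phi$ is increasing and $\phi\le\tau$. Put $\tau'=\tau+D/2$, unless $\phi$ reaches $t_0$ from below at an earlier time, in which case let $\tau'$ be that time. Then $V(\phi(t))=U(\phi(t))$ on $[\tau,\tau')$, and (1) holds there.

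With $X$ fixed, the right-hand side of (2) defines a map $\mathcal T$ from the set of continuous extensions of $U$ over $[\tau,\tau']$ into itself. Gronwall's inequality gives

$$|\mathcal TU_1(t)-\mathcal TU_2(t)|\le C\int_\tau^t|U_1(\theta)-U_2(\theta)|\,d\theta.$$

Picard iteration therefore converges to a fixed point, which extends the solution to $\tau'$. At most one step is shorter than $D/2$, so the steps cover $[t_0,\infty)$.

In the setting of Theorem 2, $U(\phi(t))$ is a known bounded measurable function on $[\tau,\tau+D/2]$. Carathéodory's theorem then gives $X$, and $U$ is obtained as above.
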